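\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}

\title{Flocking with Weak Local Interaction in a Pinched Region:\\
Sharpness of the Cubic Speed Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how far the flocking condition of Chen and Liu can be improved.
For agents placed uniformly in a cube, their condition allows initial speeds that are
cubic in the interaction radius $r$, while their counterexample needs speeds linear in $r$.
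We show that the exponent $3$ cannot be lowered once non-convex regions are allowed.
The interaction has a fixed Lipschitz profile and total gain $\kappa$, and the mean number
$N$ of neighbors lies between a large multiple of $\log n$ and $n^{o(1)}$.
For small $\kappa$, speeds up to $c\kappa r^3$ lead to flocking with high probability in
every finite union of overlapping convex bodies. We then give a fixed polyhedron of this
kind, obtained from the cube by an arbitrarily small cut at one corner, in which flocking
fails with high probability for some initial speeds below $N^{C}\kappa r^3$.
The example requires weak coupling: the weights are at most $1/(2n)$ in any dimension
$d\ge2$, or at most $N^{-C}$ in the plane. The polyhedron has no bottleneck, since its
neighbor graph satisfies the same isoperimetric inequality as that of the cube.
\end{abstract}

\section{Introduction}

Models of flocking explain how a common velocity emerges when each agent adapts to the
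others. The best known are those of Vicsek, et al.~\cite{Vicsek} and of Cucker and
Smale~\cite{CS}. If the interaction has finite range, the motion can destroy the neighbor
graph on which alignment depends, so the initial velocities must be restricted. Conditions
of this type were obtained by Martin, et al.~\cite{Martin} for general communication rules
and by Morales, Peszek and Tadmor~\cite{MPT} for strongly coupled crowds.

Chen and Liu~\cite{CL}, building on~\cite{CLG}, considered $n$ agents placed independently
and uniformly in $[0,1]^d$. Let $r$ be the interaction radius, let $\kappa$ be the order of
the total weight that an agent gives to its neighbors, and let $v_c$ be the critical speed
below which all initial velocities lead to flocking. For the weights considered here, their
results read
\begin{equation}\label{eq:CL}
c\,\kappa^2r^3/\log n\le v_c\le C\kappa r
\end{equation}
with high probability. The lower bound is derived from degree and isoperimetric estimates
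for the initial graph. They reported simulations in support of the cubic order, and they
left the value of $v_c$ open. We know of no earlier example in which a graph satisfying
such estimates fails to flock at speeds near $\kappa r^3$.

This paper gives such an example. We assume a fixed Lipschitz profile and
$\alpha_0\log n\le N\le n^{o(1)}$, where $N=nr^d$. We first prove $v_c\ge c\kappa r^3$ for
small $\kappa$ on a class of regions that includes the cube. Our main result is that
$v_c\le N^C\kappa r^3$ on one fixed polyhedron of this class, provided that the weights are
at most $1/(2n)$, or that $d=2$ and they are at most $N^{-C}$. In these regimes
$v_c=\kappa r^{3+o(1)}$ on the polyhedron. Hence an argument using only degrees and
isoperimetry can improve the lower bound in \eqref{eq:CL} by a factor
$\kappa^{-1}n^{o(1)}$, and by no more. The example gives no upper bound for the cube itself.

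The failure is not caused by a small cut. When all velocities are parallel, the
continuous-time model reduces to a first-order system. This reduction was used on the line
by Ha, Kim, Park and Zhang~\cite{HKPZ}, and for unidirectional flocks in~\cite{LS,AL}.
It suggests that separating any set of agents from the rest takes a speed of order at least
$\kappa r^2$. Our polyhedron, however, has two horns that touch at one point and are also
joined far from it. A speed slightly above $\kappa r^3$ pulls their tips apart, although the
horns remain joined. We show that the way the agents at the tips divide between the two
horns must change as the direction of the pull rotates. For some direction, therefore,
an agent is left with neither horn, and a small transverse velocity then makes some agent
escape forever.

Besides the first-order reduction, we use the concave-curve method of Lov\'asz and
Simonovits~\cite{LoS}, sums of ordered states as in Hendrickx and Tsitsiklis~\cite{HT},
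the exponential weights of Davies~\cite{Davies}, and the level-set iteration of
Stampacchia~\cite{Stam}.

Section~\ref{sec:problem} describes the model and the regions, and Section~\ref{sec:main}
states the results. They are proved in Section~\ref{sec:proofs} from five lemmas, whose
proofs are in the Appendix. Section~\ref{sec:end} concludes the paper.

\section{Problem Statement}\label{sec:problem}

\subsection{The Flocking Model}

Let $d\ge2$ and $\cV=\{1,\dots,n\}$. As in~\cite{CL}, positions and velocities in
$\mathbb R^d$ evolve by
\begin{equation}\label{eq:model}
\begin{aligned}
X_i(t+1)&=X_i(t)+V_i(t),\\
V_i(t+1)&=V_i(t)+\sum_{j=1}^n f_n(|X_i(t)-X_j(t)|)\,(V_j(t)-V_i(t)).
\end{aligned}
\end{equation}
The system \emph{flocks} if $\max_{i,j}|V_i(t)-V_j(t)|\to0$. Given the initial positions,
it reaches \emph{$v$-flocking} if it flocks whenever $\max_i|V_i(0)|\le v$. The
\emph{critical speed} $v_c$ is the supremum of all such $v$.

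\subsection{Initial Regions}

A region $\Omega\subset[0,1]^d$ is \emph{admissible} if it is the union of finitely many
convex bodies, called \emph{pieces}, whose interiors have a connected union. Write
$x^{(k)}$ for the coordinates of a point $x$. Define the two \emph{horns}
\[
H_k=\{x\in[0,1]^d:\ x^{(l)}\le x^{(k)}/2\ \text{ for all }l\ne k\},\qquad k=1,2,
\]
and, for a fixed $\delta\in(0,1/2]$, the \emph{pinched cube}
\[
\Omega_\delta=H_1\cup H_2\cup\bigcup_{k=1}^d\{x\in[0,1]^d:\ x^{(k)}\ge\delta\}.
\]
This region is admissible, with the displayed pieces, and has volume at least $1-\delta^d$.
The horns meet only at the origin. In the plane, $\Omega_\delta$ is the unit square without
the open kite whose vertices are $(0,0)$, $(\delta,\delta/2)$, $(\delta,\delta)$ and
$(\delta/2,\delta)$.

\subsection{Notation}

We write w.h.p.\ for ``with probability tending to $1$'', and $n$ is always large.
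Positive constants $c,C$ depend only on $d$, $\Omega$ and the profile $f$ introduced below,
and may change from line to line. A quantity is \emph{negligible} if it is $O(n^{-k})$ for
every $k$, and $a\approx b$ means that $a-b$ is negligible. For $g\in\mathbb R^n$ and
$A\subset\cV$, put $\osc_Ag=\max_Ag-\min_Ag$.

\section{Main Results}\label{sec:main}

Two assumptions are in force throughout.

\smallskip
A1) The initial positions are independent and uniform in a fixed admissible region $\Omega$.

\smallskip
A2) $f_n(x)=hf(x/r)$, where $h=h_n>0$ and $r=r_n$. The profile $f$ is fixed, Lipschitz and
non-increasing, with $f(0)=1$, $f>0$ on $[0,1)$ and $f=0$ on $[1,\infty)$. The number
$N=nr^d$ satisfies $\alpha_0\log n\le N\le n^{o(1)}$, where $\alpha_0\ge1$ is a sufficiently
large constant depending on $\Omega$.

\smallskip
We call $\kappa=hN$ the \emph{gain}. It has the order of the quantity $\overline k_n$
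of~\cite{CL}.

\subsection{A Sufficient Condition for Flocking}

\begin{theorem}\label{thm:suff}
There are constants $\kappa_0,c>0$ such that, if $\kappa\le\kappa_0$, then
$v_c\ge c\kappa r^3$ w.h.p.
\end{theorem}

\subsection{A Necessary Condition for Flocking}

\begin{theorem}\label{thm:nec}
Let $\Omega=\Omega_\delta$ and $C_0=480(d+2)^2$. Suppose that one of the following holds:

{\rm (i)} $h\le 1/(2n)$;

{\rm (ii)} $d=2$ and $h\le N^{-C_0}$.

\noindent Then w.h.p.\ there are initial velocities with
$\max_i|V_i(0)|\le N^{C_0}\kappa r^3$ for which the system \eqref{eq:model} does not flock.
\end{theorem}

In both cases $\kappa\to0$, so the two theorems combine.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:nec}, w.h.p.
\[
c\kappa r^3\le v_c\le N^{C_0}\kappa r^3 .
\]
In particular $v_c=\kappa r^{3+o(1)}$.
\end{corollary}

\begin{example}
Let $d=2$, $\Omega=\Omega_\delta$, $f(x)=(1-x)_+$, $r=\sqrt{\alpha\log n/n}$ with
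$\alpha\ge\alpha_0$, and $h=N^{-C_0}$. The profile and the form of the radius are those of
the simulations in~\cite{CL}, and the amplitude is smaller by a power of $\log n$.
Then w.h.p.\ $v_c$ equals $n^{-3/2}$ up to powers of $\log n$.
\end{example}

\begin{remark}
Condition (i) is the usual mean-field normalization of the Cucker--Smale model, up to a
factor $2$. The restriction on $h$ prevents overshoot if agents crowd together, and it
controls a time-discretization error. We have not tried to reduce $C_0$.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Key Lemmas}

Put $L=1/r$, so that $n=NL^d$, and rescale by
\[
\tau=ht,\qquad x_i(\tau)=X_i(t)/r,\qquad v_i(\tau)=V_i(t)/(hr).
\]
The interaction radius becomes $1$ and the speed $\kappa r^3$ becomes $NL^{-2}$.
We abbreviate $x_i=x_i(0)$. All times are multiples of $h$, and $\int_S^TF$ means
$h\sum_{S\le\tau<T}F(\tau)$. With $a_{ij}(\tau)=f(|x_i(\tau)-x_j(\tau)|)$, the system is
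\[
x(\tau+h)=x(\tau)+hv(\tau),\qquad v(\tau+h)=P(\tau)v(\tau),
\]
where $P_{ij}=ha_{ij}$ for $i\ne j$ and the rows of $P$ sum to $1$. We call $P$ \emph{lazy}
if all $P_{ii}\ge1/2$. It is then symmetric and doubly stochastic.

A \emph{signal} is a sequence in $\mathbb R^n$ with $g(\tau+h)=P(\tau)g(\tau)$. While $P$ is
lazy, the $\ell^1$ and $\ell^\infty$ norms of a signal do not increase. Laziness also gives
$(Pg)_i^2\le(Pg^2)_i-\frac12\sum_jP_{ij}(g_i-g_j)^2$. Hence, for any weights $\omega_i\ge0$,
\begin{equation}\label{eq:energy}
\sum_i\omega_i\big[(Pg)_i^2-g_i^2\big]\le
-h\sum_{\{i,j\}}a_{ij}\Big[(\omega_i-\omega_j)(g_i^2-g_j^2)
+\frac{\omega_i+\omega_j}{2}(g_i-g_j)^2\Big].
\end{equation}

A \emph{bond} is a pair of agents that start in a common piece with $|x_i-x_j|\le1/2$.
Let $G$ be the graph of bonds, and set
\[
J(k)=\min\{k,\ N^{1/d}k^{1-1/d}\}\ge\sqrt k,\qquad f_0=f(7/8).
\]

\begin{lemma}\label{lem:iso}
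W.h.p.\ the following hold.

{\rm (i)} Every unit ball contains at most $CN$ of the points $x_i$.

{\rm (ii)} At least $cNJ(|A|)$ bonds leave each set $A\subset\cV$ with $|A|\le n/2$.
\end{lemma}

From now on we work on this event and assume that $\kappa$ is below a small constant.
We call an interval $[S,T)$ \emph{regular} if, at each of its times, $P(\tau)$ is lazy and
we are given a connected subgraph $\Gamma(\tau)$ of $G$ with two properties: it omits at
most $D\le n^{o(1)}$ bonds, and $a_{ij}(\tau)\ge f_0$ on its edges. Its vertex set is
denoted by $\cC(\tau)$. By Lemma~\ref{lem:iso}(ii), at most $D$ agents lie outside
$\cC(\tau)$.

\begin{lemma}\label{lem:osc}
Let $[S,T)$ be regular, and let $g$ be a signal with $\|g(S)\|_\infty\le\mu$ and
$\|g(S)\|_1\le m$. Then
\[
\int_S^T\osc_{\cC}g\le C(1+D)^4\mu+\frac CN\sum_{k=1}^n\frac{\min\{k\mu,m\}}{J(k)^2}.
\]
The last term is at most $C\mu L^2/N$ and at most $Cm$. It is also at most $C\mu\rho^2$ if
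$m\le CN\rho^d\mu$ with $\rho\ge1$.
\end{lemma}

\begin{lemma}\label{lem:damage}
In Lemma~\ref{lem:osc}, suppose also that $m\ge1$, $\mu\le n^{o(1)}L^{-2}$ and
$T-S\le L^3$. Then
\[
\int_S^T\osc_{\cC}g\le Cm,\qquad
\sum_{\{i,j\}}\Big(\int_S^Ta_{ij}|g_i-g_j|\Big)^2\le Cm^2N .
\]
\end{lemma}

By \emph{the chain} we mean the Markov chain on $\cV$ with transition matrices $P(\tau)$,
run forward or backward in time. For a signal, $g_i(\tau)$ is the expectation of $g(S)$ at
the position reached by the chain run backward from agent $i$ at time $\tau$.

\begin{lemma}\label{lem:local}
Let $M\ge1$ and $1\le T\le L^2$. Suppose that on $[0,T]$ the matrices $P$ are lazy and each
agent stays within $2M$ of its initial position. Put $R=N^3M^d\sqrt T$. Then, except with
negligible probability, the chain started at agent $i$ and run within $[0,T]$ visits only
agents $j$ with $|x_j-x_i|\le R/N$.
\end{lemma}

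The last lemma turns information at a finite time into non-flocking.

\begin{lemma}\label{lem:escape}
Suppose that $P(\tau)$ is lazy for all $\tau\ge S$. Let $y$ be a linear functional of norm
$1$, put $y_i(\tau)=y(x_i(\tau))$ and $\psi_i(\tau)=y(v_i(\tau))$, and assume
$0\le\psi_i\le1$. Let $\beta>0$, let $1\le K\le n/2$ be an integer, and suppose that
\[
\sum_i(\psi_i(S)-\beta/2)_+\le\beta K/2,\qquad \max_iy_i(S)\le Y .
\]
If $\max_iy_i(T)>Y+\beta(T-S)+2K+2$ for some $T>S$, then the system does not flock.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:suff}}

Let $\max_i|v_i(0)|\le c'NL^{-2}$. We prove by induction on $T$ that all relative
displacements are at most $1/4$ up to time $T$. Given this, every bond has length at most
$3/4$, and every agent interacts with at most $CN$ others. So $P$ is lazy if $\kappa_0$ is
small, and $[0,T+h)$ is regular with $\Gamma=G$ and $D=0$. By Lemma~\ref{lem:osc}, each
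coordinate $g$ of $v$ satisfies $\int_0^{T+h}\osc_{\cV}g\le Cc'$. For small $c'$ this closes
the induction. The same bound shows that the velocity differences are summable in time, so
they tend to $0$. \qed

\subsection{Proof of Theorem \ref{thm:nec}}

\paragraph{The initial velocities.}
Set
\begin{gather*}
q=N^{12},\qquad M_0=N^2,\qquad M_1=q^2,\qquad M_2=q^{4d+8},\qquad M_3=M_2^{2d+4},\\
u=M_3L^{-2},\qquad T_k=M_k/u,\qquad R_k=N^3M_k^d\sqrt{T_k}\quad(k\le2),\qquad
\eta=q^5/T_2,
\end{gather*}
with each $T_k$ rounded up to a multiple of $h$. Then $N^{C_0}=M_3^5$, all $M_k$ are
$n^{o(1)}$, $R_k=Ln^{-o(1)}$, $T_2\le L^2$, and
\begin{equation}\label{eq:scales}
\eta=o(u),\qquad \eta R_1^2=o(1),\qquad M_2R_2/L=o(1).
\end{equation}

Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. For $\theta\in[0,\pi/2]$
define two vectors and two linear functionals by
\begin{align*}
e=e_\theta&=\mathbf e_1\cos\theta-\mathbf e_2\sin\theta,&
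\nu&=-\frac{\mathbf e_1+\mathbf e_2}{\cos\theta+\sin\theta},\\
p(x)&=\frac{x^{(1)}-x^{(2)}}{\cos\theta+\sin\theta},&
y(x)&=-x^{(1)}\sin\theta-x^{(2)}\cos\theta .
\end{align*}
Then $p(e)=y(\nu)=1$ and $p(\nu)=y(e)=0$. The norms of $p$ and $\nu$ are at most $\sqrt2$,
and $y$ has norm $1$. Moreover $y\le0$ on $\Omega$, $p\ge c|x|$ on $H_1$, and $p\le-c|x|$ on
$H_2$. We write $p_i(\tau)=p(x_i(\tau))$, and we call $y_i(\tau)=y(x_i(\tau))$ the
\emph{height} of agent $i$.

Take $v_i=\phi_ie+\psi_i\nu$, where $\phi$ and $\psi$ are the signals with
\[
\phi_i(0)=u\,\operatorname{sign}(p(x_i))\min\Big\{1,\Big(2-\frac{2|x_i|}{\delta L}\Big)_+\Big\},
\qquad \psi_i(0)=\eta\,\one\{|x_i|\le3R_1\}.
\]
In the original units these speeds are at most $2uhr\le N^{C_0}\kappa r^3$. We shall find
$\theta$ for which the system does not flock.

While $P$ is lazy we have $|\phi_i|\le u$ and $0\le\psi_i\le\eta$, so each agent moves at
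most $2M_k$ by time $T_k$. Up to time $T_2$ it therefore interacts with at most $CNM_2^d$
others. By induction, $P$ is lazy on $[0,T_2]$ in both cases (i) and (ii).

Agents with $|x_i|\le4R_2$ start in one of the horns. Put $\sigma_i=1$ for those in $H_1$
and $\sigma_i=-1$ for those in $H_2$, so that $\phi_i(0)=\sigma_iu$. Let
\[
U=\{i:|x_i|\le3R_2\},\qquad U^\pm=\{i\in U:\sigma_i=\pm1\}.
\]
A point $x$ of one horn is at distance at least $c|x|$ from the other. Hence
Lemma~\ref{lem:local} gives
\begin{align}
\psi_i(\tau)&\approx\eta&&\text{if }\tau\le T_1,\ |x_i|\le2R_1,\label{eq:L1}\\
\phi_i(\tau)&\approx\sigma_iu&&\text{if }\tau\le T_k,\ R_k\le|x_i|\le4R_2\quad(k=1,2),
\label{eq:L2}\\
|\phi_i(\tau)-\phi_i(0)|&\le CuR_2/L&&\text{if }\tau\le T_2,\ |x_i|\ge R_2.\label{eq:L3}
\end{align}

\paragraph{Step 1: Up to time $T_1$, only $O(N)$ agents fall behind their horn.}
This step holds for every $\theta$. Put $z_i(\tau)=\int_0^\tau\phi_i$. For $i\in U$ define
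the \emph{lag} $w_i(\tau)=u\tau-\sigma_iz_i(\tau)$, which is non-negative and
non-decreasing. With ordinary Lebesgue integrals, set
\[
\Phi_{ij}(s)=\int_0^sf(|x_i-x_j+s'e|)\,ds',\qquad
\Lambda_\theta(x)=\int_0^\infty f(|x+se|)\,ds\le2 .
\]
Note that $\Phi_{ji}(-s)=-\Phi_{ij}(s)$ and $\Phi_{ij}\le\Lambda_\theta(x_i-x_j)$. We claim
that for $\tau\le T_1$ and $i\in U$,
\begin{equation}\label{eq:first}
\phi_i(\tau)-\phi_i(0)=-\sum_{j\in U}\Phi_{ij}\big(z_i(\tau)-z_j(\tau)\big)+\epsilon_i(\tau),
\qquad \sum_{i\in U}|\epsilon_i(\tau)|\le1 .
\end{equation}
Indeed, the left side equals $-\sum_j\int_0^\tau a_{ij}(\phi_i-\phi_j)$, and only pairs with
$|x_i-x_j|\le5M_1$ contribute to either side. If one member of such a pair starts outside
the ball of radius $2R_1$, both contributions are negligible by \eqref{eq:L2}. This covers
the pairs with $j\notin U$. For the other pairs, the relative displacement along $\nu$ is
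negligible by \eqref{eq:L1}. Their integral is then a Riemann sum for $\Phi_{ij}(z_i-z_j)$
with steps at most $2hu$, and its error is at most $Chu^2T_1$. The total error is thus at
most $ChunNM_1^{d+1}$ plus a negligible term. This is $o(1)$ in case (i) because $hn\le1$,
and in case (ii) because $un=M_3N$.

If $i\in U^+$, $j\in U^-$ and $\Lambda_\theta(x_i-x_j)\ne0$, then $p(x_i-x_j)\le\sqrt2$, so
both agents start within distance $C$ of the origin. Therefore
$\sum_{i\in U^+,j\in U^-}\Lambda_\theta(x_i-x_j)\le CN^2$. Summing \eqref{eq:first} over
$A\subset U^+$ gives
\begin{equation}\label{eq:cut}
0\le\sum_{i\in A}(u-\phi_i)\le CN^2+\sum_{i\in A,\ j\in U^+\setminus A}\Phi_{ij}(z_i-z_j).
\end{equation}
Taking $A=U^+$ and arguing symmetrically for $U^-$, we obtain
\begin{equation}\label{eq:deficit}
\sum_{i\in U}(u-\sigma_i\phi_i(\tau))\le CN^2\qquad(\tau\le T_1).
\end{equation}

Now let $\tau=T_1$ and $A_s=\{i\in U^+:w_i>s\}$ for $s\ge1$. By \eqref{eq:L2}, these agents
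start within $R_1$ of the origin. So $|A_s|\le n/2$, and every bond leaving $A_s$ ends in
$U^+$. For $A=A_s$, each term of the last sum in \eqref{eq:cut} is non-positive, and for a
bond it is at most $-c\min\{w_i-w_j,1\}$. Hence
\[
\sum_{\text{bonds leaving }A_s}\min\{|w_i-w_j|,1\}\le CN^2 .
\]
Suppose $k=|A_{s+1}|\ge N$. For a bond $\{i,j\}$ in $U^+$, let $\xi_{ij}$ be the length of
the part of $[s,s+1]$ that lies between $w_i$ and $w_j$. Integrate the last inequality, and
also Lemma~\ref{lem:iso}(ii), over the levels in $[s,s+1]$. Since $J(k)\ge\sqrt{Nk}$, this
gives
\[
\sum\xi_{ij}^2\le CN^2,\qquad \sum\xi_{ij}\ge cN\sqrt{Nk}.
\]
A bond with $\xi_{ij}>0$ either has $\xi_{ij}=1$ or has an end in $A_s\setminus A_{s+1}$.
So there are at most $CN^2+CN(|A_s|-k)$ such bonds, and the Cauchy--Schwarz inequality
yields $ck\le CN+C(|A_s|-k)$. Thus $|A_s|\ge(1+c)|A_{s+1}|$ as long as $|A_{s+1}|$ exceeds a
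large constant times $N$. This can last for at most $C\log n\le CN$ unit steps. The same
argument applies to $U^-$. We have found a set $Q_0\subset U$ such that
\begin{equation}\label{eq:Q0}
|Q_0|\le CN,\qquad |x_i|<R_1\ \ (i\in Q_0),\qquad
w_i(\tau)\le CN\ \ (i\in U\setminus Q_0,\ \tau\le T_1).
\end{equation}

\paragraph{Step 2: For some $\theta$, an agent is left between the horns.}
We show that w.h.p.\ there are $\theta\in[0,\pi/2]$ and $i^*\in U$ with
\begin{equation}\label{eq:middle}
|p_{i^*}(T_1)|\le M_1/2 .
\end{equation}
We shall choose constants $\ell$, $\theta_0$, $\varepsilon$, in this order. The counts of
agents used below concern finitely many fixed bounded sets, so they hold w.h.p.\ by the law
of large numbers.

Suppose that \eqref{eq:middle} never holds. The state at time $T_1$ is continuous in
$\theta$, so the set $Z=\{i\in U:p_i(T_1)>0\}$ does not depend on $\theta$. By
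\eqref{eq:Q0}, it differs from $U^+$ in at most $CN$ agents. If $i\in Z$ and
$j\in U\setminus Z$, then $p(x_i-x_j)+z_i-z_j\ge M_1$ at time $T_1$. The integrand of
$\Phi_{ij}$ therefore vanishes beyond $z_i-z_j$, and
$\Phi_{ij}(z_i-z_j)=\Lambda_\theta(x_i-x_j)$. Define
\[
F_\theta(x)=\sum_{j\in Z}\Lambda_\theta(x_j-x)-\sum_{j\in U\setminus Z}\Lambda_\theta(x-x_j).
\]
Using \eqref{eq:first}, with the bound $\Phi\le\Lambda$ for pairs on the same side, we get
for every $\theta$
\begin{equation}\label{eq:balance}
F_\theta(x_i)\ge-2\quad(i\in Z),\qquad F_\theta(x_i)\le2\quad(i\in U\setminus Z).
\end{equation}

Let $|x-\ell\mathbf e_1|\le1/4$, with $\ell$ large. At least $c\ell N$ agents of $U^+$ start
within $1/4$ of the segment $[\mathbf e_1,(\ell-1)\mathbf e_1]$, and each of them has
$\Lambda_0(x_j-x)\ge c$. Also $\Lambda_0(x-x_j)=0$ for $j\in U^-$. Hence
$F_0(x)\ge c\ell N-CN>2$ for a suitable constant $\ell$. So all agents starting within
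$1/4$ of $\ell\mathbf e_1$ belong to $Z$. By symmetry, using $\theta=\pi/2$, none of those
starting within $1/4$ of $\ell\mathbf e_2$ belongs to $Z$.

Every point of the broken line from $\ell\mathbf e_1$ through $0$ to $\ell\mathbf e_2$ is
within $\varepsilon$ of some $x_i$. Since the line is connected, one of its points $x^*$ is
within $\varepsilon$ both of an agent in $Z$ and of an agent in $U\setminus Z$. For
$|x|\le\ell+1$, a non-zero term of $F_\theta(x)$ comes from $Z\triangle U^+$ or from an agent
with $|x_j|\le C\ell$. There are at most $C_\ell N$ such agents, and $\Lambda_\theta$ is
Lipschitz. So \eqref{eq:balance} implies
\begin{equation}\label{eq:zero}
|F_\theta(x^*)|\le C_\ell\,\varepsilon N+2\qquad\text{for all }\theta\in[0,\pi/2].
\end{equation}

By symmetry we may assume $x^*\in[0,\ell\mathbf e_1]$. We compare $\theta=0$ with a small
angle $\theta_0$. For $\zeta=x_j-x^*$ we have $\zeta^{(2)}\ge0$, $\zeta^{(1)}\ge-\ell$, and
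\begin{equation}\label{eq:rotate}
\zeta\cdot e_0-\zeta\cdot e_{\theta_0}
=\sin\theta_0\,\big(\zeta^{(2)}+\zeta^{(1)}\tan(\theta_0/2)\big).
\end{equation}
Write $\Lambda_\theta(\zeta)=\int_0^\infty f(\varrho)\,ds$, where
$\varrho=(|\zeta|^2+2st+s^2)^{1/2}$ and $t=\zeta\cdot e_\theta$. This is non-increasing in
$t$. If $|\zeta|\le1/4$, its derivative in $t$ is
$\int f'(\varrho)(s/\varrho)\,ds\le-f(1/2)/4$, because $s/\varrho\ge1/4$ and
$0<d\varrho/ds\le1$ on the range $1/2\le\varrho\le1$.

Consequently, whenever \eqref{eq:rotate} is non-negative, the term of agent $j$ in
$F_\theta(x^*)$ does not decrease from $\theta=0$ to $\theta=\theta_0$. \emph{This is true
whether or not $j\in Z$.} The term increases by at least $c\theta_0$ if $|\zeta|\le1/4$,
$\zeta^{(1)}\ge0$ and $\zeta^{(2)}\ge1/100$. At least $cN$ agents satisfy these conditions,
since the cone of $H_1$ contains its translate by $x^*$. A term can decrease only if
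$x_j\in[0,\ell]\times[0,\ell\theta_0]\times[0,1]^{d-2}$. There are at most
$C_\ell\theta_0N$ such agents, and each of their terms changes by at most $C_\ell\theta_0$.
Therefore
\[
F_{\theta_0}(x^*)-F_0(x^*)\ge c\theta_0N-C_\ell\theta_0^2N .
\]
Choosing $\theta_0$ small, and then $\varepsilon$ small, contradicts \eqref{eq:zero}.

Fix $\theta$ and $i^*$ satisfying \eqref{eq:middle}. By \eqref{eq:Q0}, $i^*\in Q_0$.

\paragraph{Step 3: All but $q$ agents stay connected until time $T_2$.}
Call a bond \emph{intact} at time $\tau$ if $\int_0^\tau|v_i-v_j|\le1/4$. Let
$\Gamma(\tau)$ be the largest component of the graph of intact bonds, and call its vertex
set $\cC(\tau)$ the \emph{core}. A bond \emph{fails} at time $\tau$ if it is an edge of
$\Gamma(\tau)$ and is not intact at time $\tau+h$. We use the following fact.

\smallskip
(F) \emph{If the core has more than $n/2$ agents up to time $T$, and at most $b\le n^{o(1)}$
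bonds fail up to time $T$, then $\Gamma(T+h)$ omits at most $b^2$ agents and $CNb^2$ bonds.}

\smallskip
\noindent Indeed, the cores are nested. So a bond with an end in $\cC(T)$ that is not intact
at time $T+h$ has failed. By Lemma~\ref{lem:iso}(ii), deleting the failed bonds from $G$
leaves a component containing all but $b^2$ agents. This component meets $\cC(T)$, hence
lies in it, and its edges are intact at time $T+h$. This proves (F).

We now prove by induction on $T\le T_2$:

\smallskip
(a) at most $N^6$ bonds fail before time $T$, so that $|\cV\setminus\cC(T)|\le q$;

(b) $w_i(T)\le N^3$ for all $i\in(U\cap\cC(T))\setminus Q_0$.

\smallskip
\noindent Assume (a) and (b) up to time $T$. Then $[0,T+h)$ is regular. Put
$Q(T)=Q_0\cup(\cV\setminus\cC(T))$, so $|Q(T)|\le2q$.

A \emph{path} is a possible trajectory of the chain, read forward in time. Let $(S,S',Q)$ be
either $(T_0,T_1,Q_0)$ or, if $T\ge T_1$, the triple $(T_1,T,Q(T))$. We claim:

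\smallskip
(P) \emph{A path inside $U$ that starts at time $S$ from an agent with
$\pm p_i(S)\le uS/2$ does not visit $U^\pm\setminus Q$ during $[S,S']$.}

\smallskip
\noindent Take the upper sign. By \eqref{eq:Q0} or (b), on $[S,S']$ the agents of
$U\setminus Q$ satisfy $\sigma_ip_i(\tau)\ge u\tau-W$, where $W=CN$ or $W=N^3$ respectively.
In both cases $W+|Q|=o(uS)$. Consider the first visit to $U^+\setminus Q$, and the part of
the path since its last earlier visit to $U^-\setminus Q$, or since its start if there is
none. Along this part, $u\tau-p$ falls from at least $uS/2$ to at most $W$, and all
intermediate agents lie in $Q$. If an agent is visited twice, we may let the path wait at
that agent instead. So we may assume that there are at most $|Q|+1$ jumps. Each jump lowers
$u\tau-p$ by at most $\sqrt2$, and waiting does not lower it, since $\phi_i\le u$. This is a
contradiction, and (P) follows.

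Let $g^\pm$ be the signal that is started at time $T_0$, and restarted at time $T_1$, from
the values $(u\mp\phi_i)\one\{i\in U^\pm\cup Q_0\}$. By \eqref{eq:deficit},
$\|g^\pm\|_1\le CN^2$. Run the chain backward from an agent with $|x_i|\le2R_2$. By
Lemma~\ref{lem:local}, it stays in $U$ except with negligible probability. If it starts in
$U^\pm\setminus Q$ and stays in $U$, then by (P) it cannot end in $U^\mp\setminus Q_0$ at
time $S$. Applying this with $\tau$ in place of $T$, we get
\begin{equation}\label{eq:rep}
u-\sigma_i\phi_i(\tau)\approx g_i^{\sigma_i}(\tau)\qquad
\big(T_0\le\tau\le T,\ \ |x_i|\le2R_2,\ \ i\in\cC(\tau)\setminus Q_0\big).
\end{equation}

We now count the bonds that fail up to time $T$. Lemma~\ref{lem:osc} with $\rho=3R_1$,
together with \eqref{eq:scales}, gives
\begin{equation}\label{eq:psi}
\int_0^{T+h}\osc_{\cC}\psi=o(1).
\end{equation}
A failing bond is an edge of $\Gamma$ until it fails, and over that period it therefore has
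$\int|\phi_i-\phi_j|\ge1/5$ and $a_{ij}\ge f_0$. By \eqref{eq:L3} and \eqref{eq:scales}, one
of its ends starts within $R_2$ of the origin. Hence both ends start in the same horn,
within $2R_2$ of the origin. At most $CN^2$ bonds meet $Q_0$. For the remaining ones, split
the period at $T_0$ and $T_1$.

On $[0,T_0)$, use \eqref{eq:energy} with $\omega=\one_U$. The terms that cross the boundary
of $U$ are negligible by \eqref{eq:L2}. So \eqref{eq:deficit} gives
\[
\int_0^{T_0}\sum_{\{i,j\}\subset U}a_{ij}(\phi_i-\phi_j)^2
\le\sum_{i\in U}\big(u^2-\phi_i(T_0)^2\big)+u\le CuN^2 .
\]
By the Cauchy--Schwarz inequality, at most $CT_0uN^2\le CN^4$ bonds in $U$ have
$\int_0^{T_0}a_{ij}|\phi_i-\phi_j|\ge f_0/15$. On each of the two later intervals,
\eqref{eq:rep} and Lemma~\ref{lem:damage} with $m=CN^2$ bound the corresponding number by
$CN^5$. So at most $N^6$ bonds fail, and (F) gives (a) at time $T+h$.

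For $T+h\le T_1$, (b) follows from \eqref{eq:Q0}, and for $|x_i|>2R_2$ it follows from
\eqref{eq:L2}. Otherwise, use \eqref{eq:rep} and the bound
$g_i^\pm\le\osc_{\cC}g^\pm+2\|g^\pm\|_1/n$, valid on the core. Since $T_2\le n$,
Lemma~\ref{lem:damage} gives $w_i(T+h)\le CN+CN^2\le N^3$. The induction is complete.

\paragraph{Step 4: $P(\tau)$ is lazy for all $\tau$.}
This is automatic in case (i). In case (ii), both $\phi$ and $\psi$ have $\ell^1$ norm at
most $m=un=M_3N$. Put $b=m^2N^2$. We argue by induction up to time $L^3$. As long as $P$ is
lazy and at most $b$ bonds have failed, Lemma~\ref{lem:damage} applies to $\phi$ and $\psi$
from time $0$. It shows that at most $Cm^2N\le b$ bonds fail, and that any two core agents
have relative displacement at most $Cm$. By (F), each agent then interacts with at most
$CNm^2+b^2$ others. This is less than $1/(2h)$, because $h\le M_3^{-5}$, and the induction
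closes.

Lemma~\ref{lem:damage} also gives a time $S\le L^3$ at which
$\osc_{\cC}\phi+\osc_{\cC}\psi\le CmL^{-3}$. After subtracting constants, both signals have
$\ell^1$ norm at most $CmnL^{-3}+2ub^2=o(1)$ at time $S$. From then on, apply
Lemma~\ref{lem:osc} with the fixed graph $\Gamma(S)$. As long as it applies, all further
relative displacements within $\cC(S)$ are $o(1)$, uniformly in time. So the edges of
$\Gamma(S)$ stay shorter than $7/8$, and the bound on the number of interacting agents
persists. By induction, the lemma applies forever and $P$ stays lazy.

\paragraph{Step 5: Some agent escapes.}
Let $Q=Q(T_2)$, and run the chain forward from $i^*$ at time $T_1$. By
Lemma~\ref{lem:local}, \eqref{eq:middle} and (P), it stays in $Q$ until time $T_2$, except
with negligible probability. Let $\pi_i(\tau)$ be the probability that it is at $i$ at time
$\tau$ and has not left $Q$. By \eqref{eq:L1}, $\psi_{i^*}(T_1)\ge\eta/2$. Since $\psi\ge0$,
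it follows that $\psi_i(\tau)\ge\pi_i(\tau)\eta/2$. As $|Q|\le2q$, some $i\in Q$ has
$\int_{T_1}^{T_2}\pi_i\ge(T_2-T_1)/(4q)$.

By \eqref{eq:middle}, $|p(x_{i^*})|\le2M_1$, so $i^*$ starts at height at least $-CM_1$.
The height of each agent is non-decreasing in time. As in the proof of (P), the height
falls by at most $|Q|$ along a path in $Q$. So $y_i\ge-CM_1$ at the first time when
$\pi_i>0$, and therefore
\begin{equation}\label{eq:high}
y_i(T_2)\ge\frac{\eta(T_2-T_1)}{8q}-CM_1\ge\frac{q^4}{10}.
\end{equation}

Put $\beta=\eta/q^2$, so that $1/\beta=T_2/q^3$. By \eqref{eq:psi}, there is a time
$S\le1/\beta$ with $\osc_{\cC}\psi(S)\le\beta/4$. Also
$\min_{\cC}\psi\le2\|\psi\|_1/n\le C\eta(R_1/L)^d\le\beta/4$. So at time $S$ at most $q$
agents have $\psi_j>\beta/2$, and
\[
\sum_j(\psi_j(S)-\beta/2)_+\le q\eta=\beta q^3,\qquad \max_jy_j(S)\le\eta S\le q^2 .
\]
Take $K=\lceil2q^3\rceil$ and $Y=q^2$. Then $Y+\beta T_2+2K+2=O(q^3)$, which is smaller than
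the height in \eqref{eq:high}. By Step~4 and Lemma~\ref{lem:escape}, the system does not
flock. \qed

\section{Concluding Remarks}\label{sec:end}

For weak coupling and $\alpha_0\log n\le N\le n^{o(1)}$, we have determined the critical
speed of the pinched cube up to a power of $N$. It is $\kappa r^{3+o(1)}$, so the cubic
exponent in the condition of Chen and Liu is optimal over admissible regions. Any better
exponent for a particular region must use geometric information beyond degrees and
isoperimetry. Our example does not cover a constant gain, which would need finer control of
crowding near the pinch. It would also be interesting to know whether a re-entrant corner
without self-contact, as in an L-shaped region, produces an exponent strictly between $2$
and $3$.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:iso}}

Each piece is a bi-Lipschitz image of a cube. Transport a grid of mesh $cr$ by this map.
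After rescaling, the piece is divided into cells of diameter at most $1/4$ and volume of
order $1$. If $\alpha_0$ is large, Chernoff's bound shows that w.h.p.\ every cell contains
between $cN$ and $CN$ agents. This gives (i). Agents in the same cell or in adjacent cells
form bonds.

Consider one piece, and let $A$ contain at most half of its agents. Call a cell \emph{full}
if most of its agents lie in $A$, and let $A'$ be the set of agents in full cells. Bonds
within cells contribute at least $cN|A\triangle A'|$ to the cut, which suffices if
$|A\triangle A'|\ge|A|/2$. Otherwise $|A|/2\le|A'|\le3|A|/2$. Then there are at least
$c|A|/N$ full cells, and a fixed fraction of all cells is not full. We use the following
inequality \cite[Lemma 9.9]{Penrose}: if a set $B$ occupies at most a fraction $\gamma<1$
of a $d$-dimensional cubic grid, then at least
$(2d)^{-1}(1-\gamma^{1/d})|B|^{1-1/d}$ of its vertices have a neighbor outside $B$. Each
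adjacent pair of a full and a non-full cell contributes $cN^2$ bonds. The cut is thus at
least $cN^2(|A|/N)^{1-1/d}\ge cNJ(|A|)$.

Now let $A\subset\cV$ with $|A|\le n/2$. It suffices to find a piece in which both $A$ and
its complement have at least $c|A|$ agents. This is clear if $A$ has at most half of the
agents of every piece. Otherwise $A$ has the majority in some piece. W.h.p.\ any two pieces
whose interiors meet share at least $cn$ agents. If the minority in every piece were
smaller than a sufficiently small multiple of $n$, then $A$ would have the majority in
every piece, and $|A|>n/2$ would follow. This proves (ii). \qed

\subsection*{Proof of Lemma \ref{lem:osc}}

Order the entries as $g_{(1)}\ge\dots\ge g_{(n)}$. Let $A_l$ be the set of the first $l$
agents, and put $\gamma_l=g_{(l)}-g_{(l+1)}$. Then $\osc_{\cC}g$ is the sum of $\gamma_l$
over those $l$ for which $A_l$ splits $\cC$. By passing to $-g$, it suffices to treat
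$l\le n/2$. Define
\[
\Sigma_g(k)=\max\Big\{\sum_i\omega_ig_i:\ 0\le\omega_i\le1,\ \sum_i\omega_i=k\Big\},
\qquad 0\le k\le n .
\]
This function is concave and piecewise linear in $k$, and subadditive in $g$. It does not
increase when a doubly stochastic matrix is applied to $g$. Along the signal,
$|\Sigma_g(k)|\le\min\{k\mu,m\}$. Put $K=\lceil(1+D)^2\rceil$.

First let $l<2K$, and suppose that $A_l$ splits $\cC$. For any $A$ with $|A|=l$, the vector
$P\one_A$ has mass at least $hf_0$ outside $A_l$. If $A\ne A_l$ this follows from laziness,
and if $A=A_l$ it holds because an edge of $\Gamma$ leaves $A_l$. So
$\Sigma_{Pg}(l)\le\Sigma_g(l)-hf_0\gamma_l$. Summing over time and over $l<2K$, these indices
contribute at most $CK^2\mu$.

Next let $K\le k\le n/2$. By Lemma~\ref{lem:iso}(ii), at least $cNJ(k)-D\ge cNJ(k)/2$ edges
of $\Gamma$ leave any set $A$ of size $k$. Let $\Delta=CN$ bound the degrees of $G$, and let
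$\widetilde P$ be the lazy walk that crosses each edge of $\Gamma$ with probability
$1/(2\Delta)$. Put $\lambda=2f_0\Delta h$, which is at most $1/2$ for small $\kappa$. Then
$P=\lambda\widetilde P+(1-\lambda)P'$ with $P'$ doubly stochastic.

The vector $\omega=\widetilde P\one_A$ is the average of $(2\omega-1)\one_A$ and
$\one_A+2\omega\one_{A^c}$. These two vectors take values in $[0,1]$ and have sums $k-s$ and
$k+s$, where $s\Delta$ is the number of edges of $\Gamma$ leaving $A$. Choose a small
constant $c'\le1/2$ such that $s\ge s_k:=c'J(k)$ always. By concavity,
\[
\Sigma_g(k)-\Sigma_{Pg}(k)\ge\frac\lambda2\big[2\Sigma_g(k)-\Sigma_g(k-s_k)-\Sigma_g(k+s_k)\big]
=\frac\lambda2\sum_l(s_k-|l-k|)_+\gamma_l .
\]
Summing over time gives
\[
\sum_l(s_k-|l-k|)_+\int_S^T\gamma_l\le\frac CN\min\{k\mu,m\}.
\]
Divide by $s_k^2$ and sum over $k$. For $2K\le l\le n/2$, there are at least $s_l/4$
integers $k\in[l-s_l/4,l]$, and they satisfy $k\ge K$ and $s_l/2\le s_k\le s_l$. So
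$\int_S^T\gamma_l$ receives a coefficient of at least $1/16$. This proves the inequality.

The three bounds on the last term follow from $\log n\le N$ and, respectively,
\[
\sum_k\frac{k}{J(k)^2}\le C(\log N+L^2),\qquad J(k)^2\ge k,\qquad
\min\{k,N\rho^d\}\le k^{1-2/d}N^{2/d}\rho^2 .
\]
In the third case, the terms with $k\le N$ contribute at most $C\mu$. \qed

\subsection*{Proof of Lemma \ref{lem:damage}}

The first bound is contained in Lemma~\ref{lem:osc}. Let $E=\sum_i(g_i-\overline g)^2$,
where $\overline g$ is the conserved mean. Replacing $\overline g$ by the mean over $\cC$
can only increase this sum, so $E\le2m\osc_{\cC}g+4D\mu^2$. Hence $\int_S^TE\le Cm^2$. By
\eqref{eq:energy} with $\omega\equiv1$ and summation by parts,
\[
\int_S^T(1+\tau-S)\sum_{\{i,j\}}a_{ij}(g_i-g_j)^2\le E(S)+\int_S^TE\le Cm^2 .
\]
Now apply the Cauchy--Schwarz inequality in time, using $a_{ij}\le1$ and
$\int_S^T(1+\tau-S)^{-1}\le C\log n\le CN$. \qed

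\subsection*{Proof of Lemma \ref{lem:local}}

Interacting agents start within $5M$ of each other, so each agent interacts with at most
$CNM^d$ others. Put $\lambda=(NM^{d+2}T)^{-1/2}$ and $\omega_j=\exp(\lambda|x_j-x_i|)$. After
completing the square, the pair $\{j,k\}$ contributes to the right side of
\eqref{eq:energy} at most
\[
ha_{jk}\frac{(\omega_j-\omega_k)^2}{2(\omega_j+\omega_k)}(g_j+g_k)^2
\le Cha_{jk}\lambda^2M^2(\omega_jg_j^2+\omega_kg_k^2).
\]
So each step multiplies $\sum_j\omega_jg_j^2$ by at most $1+Ch/T$, whatever the order in
which the matrices are applied. Taking $g$ to be the law of the chain, we find that the
chain is at $j$ with probability at most $C\exp(-\lambda|x_j-x_i|/2)$ at any given time.
To get farther than $R/N$, it must jump from an agent at initial distance at least $R/(2N)$
from $x_i$. Since $\lambda R/N\ge N^{3/2}$, the expected number of such jumps is at most
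$CTn^2\exp(-N^{3/2}/4)$, which is negligible. \qed

\subsection*{Proof of Lemma \ref{lem:escape}}

Put $\widetilde y_i(\tau)=y_i(\tau)-Y-\beta(\tau-S)-2K-2$. If $\widetilde y_i(\tau)\ge-2K-1$,
then $\int_S^\tau(\psi_i-\beta/2)_+\ge\beta(\tau-S)/2+1$. Since $\sum_i(\psi_i-\beta/2)_+$
does not increase, fewer than $K$ agents have this property at any time. Define
\[
\Psi(\tau)=\max_{|A|\le K}\Big\{\sum_{i\in A}\widetilde y_i(\tau)+|A|^2\Big\}.
\]
Let $A$ be a maximizer at a time $\tau>S$, with $|A|=k\ge1$. Removing one element shows that
$\widetilde y_i\ge1-2k$ on $A$, and hence $k<K$. Adding one element shows that
$\widetilde y_j\le-1-2k$ outside $A$. Thus $A$ lies at least $2$ above all other agents at
time $\tau$, and at least $1$ above them at time $\tau-h$. It does not interact with them at
time $\tau-h$, so $\sum_A\psi_i(\tau)=\sum_A\psi_i(\tau-h)$. Consequently
\[
\Psi(\tau+h)+\Psi(\tau-h)\ge2\Psi(\tau),
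\]
and this is trivially true also when $A$ is empty.

So $\Psi$ is convex. Since $\Psi(S)=0$ and $\Psi(T)>0$, we have $\Psi(\tau)>0$ for all
$\tau\ge T$. At each such time some agent has $\widetilde y_i\ge1-2K$, and therefore
$y_i(\tau)\ge Y+\beta(\tau-S)$. If the system flocked, every $y_i(\tau)/\tau$ would converge
to the conserved mean of $\psi$. That mean is at most $\beta/2+\beta K/(2n)<\beta$, a
contradiction. \qed

\end{document}
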